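# Convex vs nonconvex penalties for group sparsity: an exponential lower bound for GLasso, HGLasso and every other penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hyperparameter Group Lasso (HGLasso) is a nonconvex estimator that, with orthogonal regressors, trades sparsity against shrinkage better than the Group Lasso. We ask how far other hyperpriors, or other penalties, can improve this tradeoff with general regressors. We construct a design with $p$ blocks and polynomial condition number on which every penalized least squares estimator either keeps some null block with probability above $1/10$, or has worst-case mean squared error at least $p^p\sigma^2$. The penalty may be nonconvex, nonseparable and tailored to the design, and the bound concerns its global minimizer. The order $\exp(\Theta(p\log p))$ is sharp, while screening the blocks before fitting gives polynomial error. At the Bonferroni level, a superpolynomial gap persists on nearly orthogonal designs. Finally, as the level tends to zero, we find the exact first-order price of sparsity for penalized estimators on every design, and show that nonconvexity does not lower it.

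## 1. Introduction

Consider a linear regression whose parameter $\theta\in\mathbb R^m$ consists of $p$ blocks, some of which may be null. A sparse estimator has two tasks. It should return null blocks as exact zeros, and it should have small mean squared error (MSE).

The Group Lasso (GLasso) of Yuan and Lin (2006) performs the first task by shrinking all the blocks, which harms the second. Aravkin, Burke, Chiuso and Pillonetto (2013) study a nonconvex alternative, HGLasso, which maximizes a marginal posterior of the prior variances. They compare the probability of zeroing a null block with the MSE, and find a better tradeoff for HGLasso in a two-group example and with orthogonal regressors. They also point out that other hyperpriors could be used, a direction pursued by Li, Dong and Zeng (2025).

Earlier work gives reasons to expect much from nonconvexity. The Lasso avoids false inclusions, whatever the sizes of the nonzero coefficients, under an incoherence condition (Wainwright, 2009). Without it, false inclusions can occur early on the Lasso path (Su, Bogdan and Candès, 2017). Penalties such as SCAD (Fan and Li, 2001) dispense with incoherence when the nonzero coefficients are large enough (Loh and Wainwright, 2017).

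The closest lower bounds leave room for a well chosen nonconvex penalty. Zhang, Wainwright and Jordan (2017) treat separable penalties, and in the nonconvex case exhibit a bad *local* minimizer. Tan, Yang and Rush (2026) treat separable convex penalties. Leeb and Pötscher (2008) show that the maximal scaled risk of any estimator diverges as its false inclusion probability tends to zero. Their result does not distinguish penalization from thresholding, and says nothing at a fixed probability. We know of no earlier bound that separates the global minimizers of all penalties from other sparse estimators.

Our results are the following.

(i) On an explicit, polynomially conditioned design, every penalized estimator with false inclusion probability at most $1/10$ has worst-case MSE at least $p^p\sigma^2$ (Theorem 3). This covers HGLasso with any hyperprior.

(ii) The bound is sharp up to a constant in the exponent (Proposition 4). Two-stage estimators have polynomial MSE on the same design (Proposition 2).

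(iii) At false inclusion probability $0.05/p$, there are designs with condition number arbitrarily close to one on which every penalty incurs MSE $p^{\Omega(\log p)}\sigma^2$, against $O(\sigma^2p\log p)$ for thresholding (Theorem 5).

(iv) For every design, as the false inclusion probability vanishes, we determine the best MSE of a penalized estimator to first order. A convex penalty attains it (Theorem 8).

Section 2 defines the estimators and the two criteria. Section 3 states the lower bounds and describes the construction. Section 4 treats vanishing levels, and Section 5 concludes. All proofs are in the Appendix.

## 2. GLasso, HGLasso and penalized estimators

### 2.1 Level and risk

The model is
$$y=\sum_{i=1}^pG^{(i)}\theta^{(i)}+v=G\theta+v,\qquad v\sim\mathcal N(0,\sigma^2I_n).$$
Each block has size $k$, so $m=pk$. The matrix $G$ has full column rank, and $\kappa=\kappa(G)$ is the ratio of its extreme singular values.

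An estimator has **level** $\alpha$ if
$$\mathbb P_\theta[\hat\theta^{(i)}\ne0]\le\alpha\quad\text{for all $i$ and all $\theta$ with }\theta^{(i)}=0 .$$
Its worst-case MSE is measured by
$$R(\hat\theta)^2=\sup_{\theta\in\mathbb R^m}\sigma^{-2}\,\mathbb E_\theta\|G(\hat\theta-\theta)\|^2 .$$
Least squares has $R^2=m$. Using the loss $\|\hat\theta-\theta\|^2$ instead changes the ratio of the risks of two estimators by a factor of at most $\kappa^2$.

### 2.2 Penalized estimators

A measurable estimator is **penalized** if there is a function $J:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, not identically infinite, such that for every $y$
$$\hat\theta(y)\in\arg\min_\theta\ \tfrac12\|y-G\theta\|^2+J(\theta). \tag{1}$$
The function $J$ may depend on $G$, $\sigma$ and $\alpha$, but not on $y$. Nothing else is assumed. GLasso, Multiple Kernel Learning, SCAD and best subset selection are examples.

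To include HGLasso, let $\Lambda=\mathrm{blockdiag}(\lambda_iI_k)$ and $\Sigma_y(\lambda)=s^2I+G\Lambda G^\top$, where $s^2>0$ is a fixed working variance. Given a hyperprior density $\pi$, set
$$\hat\lambda\in\arg\min_{\lambda\ge0}\ \tfrac12\log\det\Sigma_y(\lambda)+\tfrac12y^\top\Sigma_y(\lambda)^{-1}y-\log\pi(\lambda),\qquad \hat\theta=\hat\Lambda G^\top\Sigma_y(\hat\lambda)^{-1}y. \tag{2}$$
HGLasso corresponds to $\pi(\lambda)\propto e^{-\gamma\sum_i\lambda_i}$, and Automatic Relevance Determination to $\gamma=0$. The next observation goes back to Wipf and Nagarajan (2007).

**Proposition 1.** *For any $\pi$, separable or not, for which the minimum in (2) is finite and attained, the estimator (2) is penalized.*

### 2.3 Two benchmarks

For $I\subseteq\{1,\dots,p\}$, let $V_I$ be the orthogonal complement, within the range of $G$, of the columns of the blocks outside $I$. Let $Q_I$ be the orthogonal projector onto $V_I$, and write $Q_i=Q_{\{i\}}$.

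Then $\theta^{(i)}=0$ exactly when $Q_iG\theta=0$, in which case $\|Q_iy\|^2/\sigma^2\sim\chi^2_k$. Let $t_\alpha^2$ be the upper $\alpha$-quantile of this law, so that $t_\alpha\le\sqrt k+\sqrt{2\log(1/\alpha)}$.

**Proposition 2.** *Set to zero the blocks with $\|Q_iy\|\le\sigma t_\alpha$. Both of the following estimators have level $\alpha$.*

*(a) Keeping the other blocks at their full least squares values gives $R\le\kappa t_\alpha\sqrt p+\sqrt m$.*

*(b) Fitting the other blocks by HGLasso with $\gamma=0$ and $s=\sigma$, at any KKT point, gives $R\le\kappa t_\alpha\sqrt p+(1+\kappa)\sqrt m$.*

Thus sparsity itself has a polynomial price.

## 3. Sparsity vs. shrinkage: lower bounds for all penalties

### 3.1 Polynomially conditioned regressors

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $p\ge5$, $k\ge1$ and $K\ge50p$, there is a design with $\kappa(G)\le CkK^{10}$ on which every penalized estimator of level $1/10$ satisfies*
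$$R(\hat\theta)^2\ge kK^p .$$

For fixed $k$ and $K=50p$, the estimators of Proposition 2 have MSE polynomial in $p$, while every penalty pays more than $p^p$. The next result shows that no design is much worse.

**Proposition 4.** *For every design and every $\alpha\in(0,1)$, there is a penalized estimator of level $\alpha$ with $R\le t_\alpha p\,\kappa^p+\sqrt m$. Its penalty depends only on the number of null blocks.*

Fix $k$ and $\alpha\le1/10$, and let $\kappa_0\ge Ck(50p)^{10}$. Over designs with $\kappa\le\kappa_0$, the worst-case MSE of the best penalty is therefore $\kappa_0^{\Theta(p)}$. For thresholding it is $O(p\kappa_0^2)$.

### 3.2 Nearly orthogonal regressors

**Theorem 5.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. There is $c_\varepsilon>0$ such that, for all large $p$, there is a design with $\kappa(G)\le(1+\varepsilon)/(1-\varepsilon)$ on which every penalized estimator of level $0.05/p$ satisfies*
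$$R(\hat\theta)^2\ge p^{\,c_\varepsilon\log p}.$$

On these designs Proposition 2 gives $R^2=O(p\log p)$.

### 3.3 The construction

Both theorems use one family of square designs. There are $M$ auxiliary blocks, indexed by $(0,h)$, and $L\ge2$ layers of $d\ge2$ blocks, indexed by $(\ell,j)$. Thus $p=M+dL$. Given $S\in\{-1,1\}^{d\times d}$ and $b,w>0$, define $G$ by expressing $\theta$ in terms of $z=G\theta$:
$$\theta_{0,h}=z_{0,h},\qquad \theta_{1,j}=z_{1,j}-wS_{j1}\sum_{h=1}^Mz_{0,h},\qquad \theta_{\ell,j}=z_{\ell,j}-b\sum_{i=1}^dS_{ji}z_{\ell-1,i}\quad(\ell\ge2). \tag{3}$$
Choose $\eta\le1/20$ with $1/\eta$ an integer, and put
$$\omega=1-10\eta,\quad g=\omega bd,\quad \rho=bg,\quad q=\frac4\eta,\quad r=\lceil\rho\rceil+2,\quad D=d(q+r),\quad \nu=\frac{\eta}{4dr}.$$
Note that $D\ge d\rho\ge g^2$.

**Theorem 6.** *Let $\hat\theta$ be a penalized estimator for the design (3), and suppose that $c>0$ satisfies the following.*

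> *(H) For every $(\ell,j)$ with $\ell\ge1$, and every $\theta$ with $\theta_{\ell,j}=0$ and $\max_h\|\theta_{0,h}\|\le c$, the estimate vanishes on block $(\ell,j)$ and on all auxiliary blocks with probability at least $3/5$.*

*Put $A=cwM$ and $X=\frac12\eta\sqrt d\,Ag^{L-1}$. Assume that $g\ge10/\eta$, $D\ge L$, $X\ge\sqrt m$ and*
$$A\ge10^3\,\nu^{-1}\sqrt{kLD\log D}\;(D/g^2)^{L/2}. \tag{4}$$
*Then $R(\hat\theta)\ge X/7$.*

The proof uses only one consequence of (1): the fit $G\hat\theta(y)$ is a subgradient of a convex function $\varphi$ (see Gribonval and Nikolova, 2020). Small risk forces $\varphi$ to be close to $\|y\|^2/2$, up to a constant. Sparsity forces $\varphi$ not to decrease on average when one starts at a point with a null block, adds Gaussian noise, and then moves arbitrarily in the corresponding space $V_i$.

We chain such steps to travel from a distant point towards the origin, which contradicts small risk. Each layer multiplies the distance covered by $g$ and the number of steps by $D$. Noise accumulates as the square root of the number of steps, which explains the ratio $D/g^2$ in (4). The main difficulty is to make this ratio $1+O(1/L)$, so that exponentially many noisy steps can be afforded at a fixed level.

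**Remark 7.** The bounds are unchanged if $G$ is replaced by any matrix with Gram matrix $nG^\top G$, so they hold at every sample size $n\ge m$. Level and risk refer to all $\theta$, with no lower bound on the nonzero blocks. Hence there is no conflict with pointwise oracle properties. The bounds do not cover local minimizers, or penalties chosen from the data by cross validation or a pilot fit.

## 4. Vanishing level and general regressors

For $u$ in the range of $G$, consider finite sequences $u_0=u$, $u_s=(I-Q_{i_s})u_{s-1}$. Each term is the projection of the previous one onto a model with one block removed. Define
$$\mathcal P(u)=\sup_{N,\,i_1,\dots,i_N}\ \sum_{s=1}^N\|Q_{i_s}u_{s-1}\|,\qquad \Gamma(G)=\sup_{\|u\|=1}\mathcal P(u).$$
Such path lengths are known to be finite (Güntürk and Thao, 2019). The dual unit ball of $\mathcal P$ is a convex set of the kind introduced by Dupuis and Ishii (1991) for the Skorokhod problem. The point of the next theorem is that the same constant binds all nonconvex penalties.

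**Theorem 8.** *For every design, $\mathcal P$ is a norm and, as $\alpha\to0$,*
$$\inf\{R(\hat\theta)^2:\ \hat\theta\text{ penalized, of level }\alpha\}=(2+o(1))\,\Gamma(G)^2\log(1/\alpha).$$
*The convex penalty $J(\theta)=\sigma t_\alpha\mathcal P(G\theta)$ attains this value to first order.*

If $G^\top G=nI$, then $\mathcal P(G\theta)=\sqrt n\sum_i\|\theta^{(i)}\|$, which is the GLasso penalty. With orthogonal regressors, the worst-case advantage of HGLasso over GLasso is therefore of lower order as $\alpha\to0$, whatever the hyperprior.

## 5. Conclusions

The favorable tradeoff of HGLasso cannot be extended to general regressors by a change of hyperprior.

- At a fixed level, every penalty can be forced to pay $\exp(\Theta(p\log p))$ on a polynomially conditioned design.
- The obstruction is statistical, since it applies to exact global minimizers.
- Separating selection from fitting removes it. The variant HGLc of Aravkin et al. (2013) has such a two-stage form, although its screening rule differs from that of Proposition 2.

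We do not know whether the order $p^{\Theta(\log p)}$ in Theorem 5 is sharp, or whether a superpolynomial bound holds when both the level and the condition number are fixed.

## 6. Appendix

Except in Section 6.1, we rescale so that $\sigma=1$ and identify the range of $G$ with $\mathbb R^m$. Thus $G$ is invertible and $y=z+\xi$, with $z=G\theta$ and $\xi\sim\mathcal N(0,I_m)$. The discarded component of the data is independent noise. It can only affect the choice among minimizers in (1), and the arguments hold for any such choice. The space $V_I$ is spanned by the rows of $G^{-1}$ that belong to the blocks in $I$.

### 6.1 Proof of Proposition 1

With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$,
$$y^\top\Sigma_y(\lambda)^{-1}y=\min_\theta\Big\{s^{-2}\|y-G\theta\|^2+\sum_i\|\theta^{(i)}\|^2/\lambda_i\Big\}.$$
The minimum is attained at $\Lambda G^\top\Sigma_y(\lambda)^{-1}y$. Exchanging the two minimizations gives (1) with
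$$J(\theta)=s^2\inf_{\lambda\ge0}\Big\{\tfrac12\sum_i\|\theta^{(i)}\|^2/\lambda_i+\tfrac12\log\det\Sigma_y(\lambda)-\log\pi(\lambda)\Big\}.\qquad\blacksquare$$

### 6.2 Proof of Proposition 2

The level follows from the definition of $t_\alpha$. Let $I$ be the discarded set, and let $s_{\min},s_{\max}$ be the extreme singular values of $G$. The distance from $y$ to the model without block $i$ is $\|Q_iy\|\ge s_{\min}\|(G^{-1}y)^{(i)}\|$. Hence in (a) we have $\|y-G\hat\theta\|\le\kappa t_\alpha\sqrt p$. Since $\mathbb E\|\xi\|^2=m$, (a) follows.

In (b), the residual is $e=\Sigma_y^{-1}y$. Its component orthogonal to the retained columns is $Q_Iy$, whose norm is at most that of the residual in (a). For each retained block, the KKT conditions give
$$\|G^{(i)\top}e\|^2\le\mathrm{tr}\big(G^{(i)\top}\Sigma_y^{-1}G^{(i)}\big)\le ks_{\max}^2 .$$
So the other component of $e$ has norm at most $\kappa\sqrt m$. $\blacksquare$

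### 6.3 Two lemmas on the convex potential

For a penalized estimator, write $\hat z(y)=G\hat\theta(y)$ and define
$$\varphi(y)=\max_\theta\big\{\langle y,G\theta\rangle-\tfrac12\|G\theta\|^2-J(\theta)\big\},\qquad \varphi_I(y)=\inf_{v\in V_I}\varphi(y+v).$$
The function $\varphi$ is finite and convex, and $\hat z(y)\in\partial\varphi(y)$. If $\hat\theta(y)$ vanishes on $I$, then $\hat z(y)\perp V_I$. The subgradient inequality therefore gives
$$\hat\theta(y)\text{ vanishes on }I\quad\Longrightarrow\quad\varphi(y)=\varphi_I(y). \tag{5}$$

**Lemma 9.** *If $R=R(\hat\theta)<\infty$, there is a constant $c_0$ such that, for all $z$,*
$$\tfrac12\|z\|^2-R\|z\|-R\sqrt m\ \le\ \varphi(z)-c_0\ \le\ \tfrac12\|z\|^2+R\|z\| .$$

*Proof.* Let $F(z)=\mathbb E\varphi(z+\xi)$. We have
$$\langle\hat z(z),\xi\rangle\le\varphi(z+\xi)-\varphi(z)\le\langle\hat z(z+\xi),\xi\rangle .$$
The expectation of the right side is $\mathbb E\langle\hat z(z+\xi)-z,\xi\rangle\le R\sqrt m$. Hence $\varphi\le F\le\varphi+R\sqrt m$.

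The vector $\mathbb E\hat z(z+\xi)$ is a subgradient of $F$ at $z$, and lies within $R$ of $z$. Integrating along the segment $[0,z]$ gives $|F(z)-F(0)-\frac12\|z\|^2|\le R\|z\|$. Take $c_0=F(0)$. $\square$

In particular, when $R<\infty$, every $\varphi_I$ is finite, convex, bounded below and of at most quadratic growth.

**Lemma 10.** *Let $R<\infty$. If $\hat\theta(z+\xi)$ vanishes on $I$ with probability at least $3/5$, then*
$$\varphi(z)\le\mathbb E\,\varphi_I(z+5\xi).$$

*Proof.* By (5) and the symmetry of $\xi$, with probability at least $1/5$ the functions $\varphi$ and $\varphi_I$ agree at both $z+\xi$ and $z-\xi$. On this event, convexity of $\varphi$ gives
$$\varphi(z)-\varphi_I(z)\le\tfrac12\varphi_I(z+\xi)+\tfrac12\varphi_I(z-\xi)-\varphi_I(z).$$
The right side is nonnegative for every $\xi$. Taking expectations, and then using convexity of $\varphi_I$ along rays from $z$, we get
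$$\tfrac15\big[\varphi(z)-\varphi_I(z)\big]\le\mathbb E\varphi_I(z+\xi)-\varphi_I(z)\le\tfrac15\big[\mathbb E\varphi_I(z+5\xi)-\varphi_I(z)\big].\qquad\square$$

Lemma 10 has no exceptional event, so it can be iterated any number of times.

### 6.4 Proof of Theorem 6

We may assume $R<X$. Let $x=(z_{\ell,j})_{\ell\ge1}$ collect the non-auxiliary blocks, and put $\psi(x)=\inf_{z_0}\varphi(z_0,x)-c_0$. Since $t^2/2-Rt$ increases for $t\ge R$, Lemma 9 gives
$$\psi(x)\le\tfrac12\|x\|^2+R\|x\|\ \text{ for all }x,\qquad \psi(x)\ge\tfrac12X^2-2RX\ \text{ if }\|x\|=X. \tag{6}$$
We use the normalized coordinates $u_{\ell,j}=z_{\ell,j}/a_\ell$, where $a_\ell=Ag^{\ell-1}$.

**Steps.** A *step at $(\ell,j)$* first adds independent $\mathcal N(0,25I)$ noise to $x$. Having seen the noise, we choose $\Delta\in\mathbb R^k$ and update
$$u_{\ell,j}\leftarrow u_{\ell,j}+\Delta,\qquad u_{\ell-1,i}\leftarrow u_{\ell-1,i}-\rho S_{ji}\Delta\quad(1\le i\le d).$$
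The second update is omitted if $\ell=1$. The step is *admissible* if, before the noise is added,
$$\|u_{1,j}\|\le1\ \ \text{when }\ell=1,\qquad\quad \sum_{i=1}^de_i=0\ \ \text{when }\ell\ge2,$$
where $e_i=S_{ji}u_{\ell-1,i}-\omega u_{\ell,j}$.

An admissible step from $x$ to $x'$ satisfies
$$\psi(x)\le\mathbb E\,\psi(x'). \tag{7}$$
To see this, take $z_{0,h}=S_{j1}z_{1,j}/(wM)$ if $\ell=1$, and $z_{0,h}=0$ otherwise. Then $\theta_{\ell,j}=0$ and $\|\theta_{0,h}\|\le c$. By (H), Lemma 10 applies to the set $I$ formed by $(\ell,j)$ and the auxiliary blocks. By (3), $V_I$ contains all the auxiliary directions and the direction of the update. This proves (7).

**Moves.** A *move of $(\ell,j)$ to a target $\tau$* is a sequence of steps that ends with $u_{\ell,j}=\tau$ exactly. The target is either constant, or a linear function of the current values of other blocks in layers $\ell$ and $\ell+1$. The *gap* $\delta$ is the value of $\tau-u_{\ell,j}$ when the move begins.

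For $\ell=1$, a move is a single step, with $\Delta$ chosen to hit the target. For $\ell\ge2$, it has two phases.

1. Record the current values $v_i=u_{\ell-1,i}$ and $v_i'=\omega S_{ji}u_{\ell,j}$. Perform $q$ rounds. In round $h$, for $i=1,\dots,d$, move $(\ell-1,i)$ to $v_i+(h/q)(v_i'-v_i)$.
2. Perform $r$ rounds. In each, for $i=1,\dots,d-1$, move $(\ell-1,i)$ to the target that makes $e_i=0$. Next move $(\ell-1,d)$ to the target that makes $\sum_ie_i=0$. Then take a step at $(\ell,j)$. Use $\Delta=\delta/r$, except in the last round, where $\Delta$ is chosen to hit $\tau$.

Steps in layers $\ell\ge2$ are admissible by construction. The number of steps in a move satisfies $N_1=1$ and $N_\ell=DN_{\ell-1}+r$. Since $N_\ell+1\le D(N_{\ell-1}+1)$, we have $N_\ell\le2D^{\ell-1}$.

Start from a state $x_0$ in which the blocks of layer $L$ have $\|u_{L,j}\|=\eta/2$ and all others are zero. Then $\|x_0\|=X$. Move $(L,1),\dots,(L,d)$ to zero, in this order. This takes a deterministic number $N\le2D^L$ of steps.

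We abort at the first step at which the following condition fails:

> (Q) For every $(\ell,j)$, the sum of the noise added to $u_{\ell,j}$ over any window of at most $2D^\ell$ consecutive steps has norm at most $\nu$.

At an aborting step we use $\Delta=0$.

**Displacement bounds.** Consider the run before any abort. During a move of $(\ell,j)$, the other blocks in layers $\ell$ and $\ell+1$ change only through noise. The absolute values of the coefficients of any target sum to at most $2d-1$. By (Q), the last $\Delta$ of a move therefore differs by at most $2d\nu=\eta/(2r)$ from $\delta/r$, or from $\delta$ if $\ell=1$.

Suppose the gap has norm at most $\eta$. Since $r\ge3$, the move's own increments $\Delta$ have total length at most $7\eta/6$. Each of them shifts a block of the layer below by at most $\rho\cdot3\eta/(2r)\le3\eta/2$.

Between the ends of two consecutive moves of $(\ell,i)$, there are at most $dN_\ell+L\le2D^\ell$ steps. At most one of them is in layer $\ell+1$. Since $7\eta/6+3\eta/2+\nu\le3\eta$, we obtain:

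> (D) As long as the moves begun in layers $\ell$ and $\ell+1$ have gaps of norm at most $\eta$, each block of layer $\ell$ stays within $3\eta$ of its value at the end of its last completed move, or of its initial value if there is none.

**Claim.** *Before any abort, all gaps have norm at most $\eta$, and $\|u_{\ell,j}\|\le1$ for all blocks.*

We argue downwards in $\ell$. In layer $L$, the gaps are at most $\eta/2+\nu$, and the norms are at most $7\eta/2$ by (D).

Assume the claim for layer $\ell\ge2$. We treat the successive moves in layer $\ell$ by a second induction. Its hypothesis is that all blocks of layer $\ell-1$ have norm at most $\omega+4\eta$ when such a move begins. This holds initially.

In Phase 1, the targets have norm at most $\omega+4\eta$, and consecutive ones differ by at most $2/q=\eta/2$. Only noise acts on a block between its moves. So the gaps are at most $\eta/2+\nu\le\eta$.

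In the first round of Phase 2, $\|e_i\|\le2\nu$ when the move of $(\ell-1,i)$ begins. In every round, that move ends with $e_i=0$ if $i<d$, and $\|e_i\|\le2\nu$ then holds until the step at $(\ell,j)$. Consequently the move of $(\ell-1,d)$ ends with $\|e_d\|\le2(d-1)\nu$.

Before the same block is moved in the next round, $e_i$ changes by noise of norm at most $2\nu$, and by $-(\rho+\omega)\delta/r$. Since $\rho+\omega\le r-1$, every move in Phase 2 begins with
$$\|e_i\|\le(1-1/r)\eta+2d\nu .$$
The gap has norm $\|e_i\|$ if $i<d$, and $\|\sum_ie_i\|\le\|e_d\|+2(d-1)\nu$ if $i=d$. In both cases it is at most $(1-1/r)\eta+4d\nu=\eta$.

Moves in Phase 1 end at norm at most $\omega+4\eta$. Moves in Phase 2 end at norm at most $\omega+2d\nu\le\omega+\eta$. By (D), the blocks of layer $\ell-1$ always have norm at most $\omega+7\eta\le1$. They have norm at most $\omega+4\eta$ when the next move in layer $\ell$ begins. This closes both inductions and proves the claim.

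In particular, all steps are admissible, including an aborting one. If $x_T$ is the final state, (7) yields
$$\psi(x_0)\le\mathbb E\,\psi(x_T). \tag{8}$$

**The probability of aborting.** For each block and each window among the $N$ steps, divide the squared norm of the total noise added to $z_{\ell,j}$ by the length of the window. Let $Y$ be the maximum of these quantities. Each has law $25\chi^2_k$, and there are at most $dLN^2\le D^{4L}$ of them. From $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$ and Jensen's inequality,
$$\mathbb EY\le25(16L\log D+2k)\le B:=450\,kL\log D .$$
Condition (4) and $D\ge g^2$ give
$$\nu^2a_\ell^2\ge2000\,BD^\ell\qquad(1\le\ell\le L). \tag{9}$$
Hence (Q) holds throughout if $Y\le1000B$. By Markov's inequality, we abort with probability at most $10^{-3}$.

**The final state.** Recall that $X^2=d\eta^2a_L^2/4$. Before any abort, the layers below $L$ contribute at most $da_L^2/(g^2-1)\le0.041X^2$ to $\|x\|^2$. Layer $L$ contributes at most $49X^2$.

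If the run is completed, the blocks of layer $L$ end with $\|u_{L,j}\|\le\nu\le\eta/24$, so $\|x_T\|^2\le0.05X^2$. If it aborts, the last noise vector has squared norm at most $dLY$, so $\|x_T\|^2\le100X^2+2dLY$. By (9), $dLB\le X^2/2000$. Altogether,
$$\mathbb E\|x_T\|^2\le(0.05+0.1+0.001)X^2\le X^2/4 .$$
Now (6) and (8) give $\frac12X^2-2RX\le\frac18X^2+\frac12RX$. Thus $R\ge3X/20\ge X/7$. $\blacksquare$

### 6.5 Proof of Theorem 3

Write $p=2L+M$ with $M\in\{1,2\}$, so that $L\ge2$ and $K\ge100L$. Take
$$d=2,\quad S=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\quad b=K,\quad w=C_0\sqrt k\,K^5,\quad \eta=\frac1{10L},\quad c=\frac18,$$
where $C_0\ge8$ is an absolute constant.

Write (3) as $G^{-1}=I-E$. Both columns of $S$ lie in its kernel, so $E^2=0$ and $G=I+E$. Since $E$ maps each layer into the next, $\|E\|=\max(w\sqrt{2M},2K)\le2w$. Therefore $\kappa(G)\le(1+2w)^2=O(kK^{10})$.

To check (H), note that a mean $z$ with $\|z_{0,h}\|\le c$ is within distance $c$ of a mean for which block $(0,h)$ is null. The total variation distance between the two Gaussian laws is at most $c/\sqrt{2\pi}\le0.05$. So the event in (H) fails with probability at most $0.1+2(0.1+0.05)=2/5$.

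Here $\omega=1-1/L$ and $g=2\omega K\ge K\ge10/\eta$, so $D\ge g^2\ge L$. Moreover,
$$\frac D{g^2}\le\frac{2(40L+Kg+3)}{g^2}\le\frac1\omega+\frac{83L}{K^2}\le\frac{1+1/L}{1-1/L}.$$
It follows that $(D/g^2)^L\le4e$, $D=O(K^2)$ and $\nu^{-1}=O(K^3)$. The right side of (4) is thus $O(\sqrt k\,K^{9/2}\sqrt{\log K})$. Since $A\ge w/8$, condition (4) holds for $C_0$ large enough.

Finally, $\eta\ge10/K$ gives $X\ge7AK^{L-2}\ge7\sqrt k\,K^{L+3}\ge\sqrt m$. Theorem 6 yields $R^2\ge kK^{2L+6}\ge kK^p$. $\blacksquare$

### 6.6 Proof of Theorem 5

We use a coupling with small spectral norm but large absolute row sums. The role of absolute values in coordinatewise updates is familiar from chaotic relaxation (Chazan and Miranker, 1969).

Let $d$ be a power of two with $p^{1/8}/2<d\le p^{1/8}$, and let $S$ be a Hadamard matrix. Take
$$L=\Big\lfloor\frac{\log p}{4\log(332/\varepsilon^2)}\Big\rfloor,\quad M=p-dL,\quad b=\frac\varepsilon{\sqrt d},\quad w=\frac\varepsilon{\sqrt{dM}},\quad \eta=\frac1{20}.$$
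Then $\|I-G^{-1}\|=\varepsilon$, which gives the bound on $\kappa$.

Let $\alpha=0.05/p$, $t=\log(1/\alpha)$ and $c=t^{-1/2}$. Consider an event of probability at most $\alpha$, and shift the Gaussian mean by at most $c$. By Hölder's inequality for the likelihood ratio, its probability becomes at most
$$\alpha^{1-1/t}e^{(t-1)c^2/2}\le e^{3/2}\alpha .$$
The event in (H) therefore fails with probability at most $e^{3/2}p\alpha<2/5$.

The parameters are $g=\varepsilon\sqrt d/2$, $r=3$, $q=80$, $D=83d$ and $\nu^{-1}=240d$. Hence $D/g^2=332/\varepsilon^2$ and $(D/g^2)^{L/2}\le p^{1/8}$. The right side of (4) is $O(p^{5/16}\log p)$, while $A=c\varepsilon\sqrt{M/d}$ has order $p^{7/16}/\sqrt{\log p}$.

All the hypotheses of Theorem 6 thus hold for large $p$, and $R\ge X/7\ge g^{L-1}\ge p^{(L-1)/17}$. $\blacksquare$

### 6.7 Proof of Proposition 4

The recursion below is of the type used to bound successive projections (Aharoni, Duchet and Wajnryb, 1984; Krejčí and Vladimirov, 2001).

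Let $i\notin I$, $a\in V_I$ and $a'\in V_i$. The vectors $G^\top a$ and $G^\top a'$ have disjoint supports, so $\|a\|,\|a'\|\le\kappa\|a+a'\|$. Decompose $Q_{I\cup\{i\}}y=a+a'$. Since $\|a+a'\|^2=\langle Q_Iy,a\rangle+\langle Q_iy,a'\rangle$, we get
$$\|Q_{I\cup\{i\}}y\|\le\kappa\big(\|Q_Iy\|+\|Q_iy\|\big). \tag{10}$$

Set $T_0=0$ and $T_{j+1}=\kappa(T_j+t_\alpha)$. Let $J(\theta)=-T_j^2/2$ when $\theta$ has exactly $j$ null blocks. Since $T_j$ increases, minimizers in (1) exist. The null set $I$ of a minimizer minimizes $\|Q_Iy\|^2-T_{|I|}^2$, and its residual is $Q_Iy$. Comparison with the empty set shows that $\|Q_Iy\|\le T_{|I|}$.

Suppose that $i\notin I$ and $\|Q_iy\|<t_\alpha$. The function $x\mapsto\kappa^2(x+t_\alpha)^2-x^2$ increases on $[0,\infty)$, so (10) gives
$$\|Q_{I\cup\{i\}}y\|^2-\|Q_Iy\|^2<T_{|I|+1}^2-T_{|I|}^2 .$$
This contradicts the optimality of $I$. The estimator therefore has level $\alpha$, and $R\le T_p+\sqrt m\le t_\alpha p\kappa^p+\sqrt m$. $\blacksquare$

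### 6.8 Proof of Theorem 8

*Lower bound.* Fix a unit vector $u_0$ and indices $i_1,\dots,i_N$ whose path has length $\Gamma'>0$. Fix $\varepsilon\in(0,1)$ and put $\tau=(1-\varepsilon)\sqrt{2\log(1/\alpha)}$. Let $\bar\Phi$ be the standard normal tail function. By the Neyman–Pearson lemma, every estimator of level $\alpha$ satisfies
$$\|Q_iz\|\le\tau\quad\Longrightarrow\quad\mathbb P[\hat\theta^{(i)}(z+\xi)\ne0]\le\beta:=\bar\Phi\big(\bar\Phi^{-1}(\alpha)-\tau\big),$$
and $\beta\to0$ as $\alpha\to0$.

Choose unit vectors $f_s\in V_{i_s}$ with $\langle f_s,u_{s-1}\rangle=\|Q_{i_s}u_{s-1}\|$. Define $z_N=0$ and $z_{s-1}=(I-Q_{i_s})z_s+\tau f_s$. Then
$$\langle u_{s-1},z_{s-1}\rangle=\langle u_s,z_s\rangle+\tau\|Q_{i_s}u_{s-1}\|,$$
so $\|z_0\|\ge\tau\Gamma'$. Also $\|Q_{i_s}z_{s-1}\|=\tau$ and $z_s-z_{s-1}\in V_{i_s}$.

Use the same noise $\xi$ at all these means. With probability at least $1-(N+p)\beta$, we have $\hat\theta(\xi)=0$ and $\hat\theta^{(i_s)}(z_{s-1}+\xi)=0$ for every $s$. On this event, (5) gives
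$$\varphi(z_0+\xi)\le\varphi(z_1+\xi)\le\dots\le\varphi(\xi)=\min\varphi .$$
At $y=(1-\varepsilon)z_0+\xi$, it follows that
$$\varepsilon\langle\hat z(y),z_0\rangle\le\varphi(z_0+\xi)-\varphi(y)\le0 .$$
So the fit misses the mean $(1-\varepsilon)z_0$ by at least $(1-\varepsilon)\|z_0\|$. Hence every penalized estimator of level $\alpha$ has
$$R^2\ge\big(1-(N+p)\beta\big)(1-\varepsilon)^4\,2\Gamma'^2\log(1/\alpha).$$
Divide by $\log(1/\alpha)$ and let $\alpha\to0$. Then let $\varepsilon\to0$ and $\Gamma'\to\Gamma(G)$. Comparison with Proposition 4 also shows that $\Gamma(G)\le p\kappa^p<\infty$.

*Upper bound.* The function $\mathcal P$ is a finite supremum of seminorms, and $\mathcal P(u)\ge\max_i\|Q_iu\|$. It is therefore a norm. By its definition,
$$\mathcal P(u)\ge\|Q_iu\|+\mathcal P(u-Q_iu).$$
If $\|Q_iy\|\le t_\alpha$, replacing $u$ by $u-Q_iu$ lowers $\frac12\|y-u\|^2+t_\alpha\mathcal P(u)$ by at least
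$$\tfrac12\|Q_iu\|^2-\langle Q_iy,Q_iu\rangle+t_\alpha\|Q_iu\|\ge\tfrac12\|Q_iu\|^2 .$$
The minimizer then has $Q_i\hat z=0$, so the estimator has level $\alpha$. Finally, $y-\hat z\in t_\alpha\partial\mathcal P(\hat z)$ has norm at most $t_\alpha\Gamma(G)$. This gives $R\le t_\alpha\Gamma(G)+\sqrt m$, which matches the lower bound. $\blacksquare$
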